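# Lower Bounds for Spectral Span Methods That Certify a Known Minimizer in Rank-One Semidefinite Relaxation of Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers such as STRIDE accelerate tight semidefinite relaxations by finding the minimizer with local search and lifting it to a rank-one matrix. We bound from below the work that remains after a perfect local search. Our model, the spectral span methods, starts from the cost matrix and the exact primal solution. It allows arbitrary linear combinations, products and spectral functions, and charges only for rounds of applications of the constraint map. For every $k$ we construct an unconstrained quartic in $O(k)$ variables whose second-order relaxation keeps a relative KKT residual $\Omega(1/k)$ after $k$ rounds. This order is sharp, and the $O(1/k^2)$ rate known for the projection subproblem of STRIDE is optimal in the model. We also treat quartic programming on the sphere, with $O(k)$ variables, and binary quadratic programming, with $O(k^2)$ variables and orthonormalized or symmetrically listed constraints. There the standard certified lower bound misses the minimum by an $\Omega(1/k)$ fraction of the range of the objective. All our relaxations have a unique optimal solution, of rank one, and satisfy strict complementarity.

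**Keywords** Semidefinite programming · Polynomial optimization · Lower complexity bounds · Rank-one solutions · Dual certificates

**Mathematics Subject Classification** 90C22 · 90C23 · 90C60

## 1 Introduction

Let $p$ be a real polynomial of degree at most four in $x\in\mathbb R^d$. We study
$$p^\star=\min\{p(x)\mid h_i(x)=0\ \text{for all } i\}\tag{POP}$$
on three feasible sets: the whole space, the unit sphere ($h=\|x\|^2-1$), and the binary cube ($h_i=x_i^2-1$). Suppose that a global minimizer $x^\star$ has already been found. We ask how much work a semidefinite programming (SDP) solver needs to certify it.

**Second-Order Relaxations.** Let $v(x)\in\mathbb R^n$ list the monomials of degree at most two, and write $p=v^{\mathsf T}Cv$. The second-order moment relaxation and its dual [9, 13] are
$$\min\{\langle C,X\rangle\mid \mathcal A(X)=b,\ X\succeq0\},\tag{P}$$
$$\max\{\langle b,y\rangle\mid \mathcal A^*y+S=C,\ S\succeq0\}.\tag{D}$$
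The equation $\mathcal A(X)=b$ says that $X=\ell(vv^{\mathsf T})$ for a linear functional $\ell$ with $\ell(1)=1$ and $\ell(h_if)=0$ whenever $\deg f\le2$. We consider tight relaxations, for which $X^\star=v(x^\star)v(x^\star)^{\mathsf T}$ solves (P). A *certificate* is the matrix $S$ in a feasible point of (D) with value $p^\star$. It is *strictly complementary* if its rank is $n-1$.

**Rounding, Lifting and Certification.** The solver STRIDE of Yang, Liang, Carlone and Toh [17] combines an inexact projected gradient method for (P) with local search for (POP). Once local search delivers $X^\star$, one projection of $X^\star-\sigma C$ onto the feasible set yields a certificate. This projection is computed by an accelerated proximal gradient method (sGS-APG), which has rate $O(1/k^2)$ [17, Theorem 4], followed by L-BFGS. Its authors observe large gains from local search and leave their theoretical explanation open.

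Progress is measured in [17] by relative KKT residuals. At $X^\star$ these are
$$\eta_d=\frac{\|\mathcal A^*y+S-C\|}{1+\|C\|},\qquad \eta_g=\frac{|p^\star-\langle b,y\rangle|}{1+|p^\star|+|\langle b,y\rangle|}.$$
On compact sets, suboptimality is certified by an eigenvalue bound, which we write as
$$\mathrm{LB}(y)=\langle b,y\rangle+M_b\min\{\lambda_{\min}(C-\mathcal A^*y),0\}\le p^\star.$$
Here $M_b=3$ on the sphere and $M_b=n$ on the cube.

At relaxation order one, knowing $x^\star$ settles the matter. On the cube, the certificate of a tight first-order relaxation is $C-\mathrm{Diag}(CX^\star)$; see, e.g., [1]. One may hope that $x^\star$ also improves the worst-case rate at order two.

**Earlier Work.** The recent results closest to this question are positive. Kang, Jiang and Yang [8] prove local linear convergence of ADMM when its limit is strictly complementary. Kang [7] proves eventual linear convergence of ADMM and related methods on Boolean relaxations, in square-free form, that have a unique rank-one solution and a strictly complementary certificate. The time needed to enter that regime is left open there.

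Lower bounds for first-order methods go back to Nemirovsky [10] and Nesterov [11]. Ouyang and Xu [12] prove an $\Omega(1/k)$ bound for affinely constrained problems by choosing the constraint matrix adversarially. That freedom is absent here: $\mathcal A$ is determined by $d$ and the feasible set, and only $p$ can be chosen. We know of no earlier lower bound of this kind for moment relaxations.

Our proofs borrow several ideas. The overall plan is the zero-chain argument [3, 11]. Alternating a constraint step with an algebraic closure is the basis of the dimension reduction of Permenter and Parrilo [14] and, for supports, of the TSSOS hierarchy of Wang, Magron and Lasserre [16]. We define functionals from signed parities as Grigoriev [6] and Schoenebeck [15] do. The Boolean encoding adapts the gadget of Cai, Fürer and Immerman [4], which Fürer [5] used to bound numbers of refinement rounds.

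**Our Contribution.** We introduce *spectral span methods*, a class that contains the inner solvers of STRIDE, ADMM and semismooth Newton-CG. Even when they are given $X^\star$, these methods need $\Omega(1/\varepsilon)$ iterations to reach accuracy $\varepsilon$ in the worst case. We prove this for the KKT residual on $\mathbb R^d$, where it is sharp, and for the relative error of $\mathrm{LB}$ on the sphere and the cube. On the cube we need a convention on how the constraints are listed (Assumption 1). As in the classical lower bounds, the dimension grows with $1/\varepsilon$.

### 1.1 An Eight-Variable Example

Place eight variables on the vertices of a three-dimensional cube. Let $c_0,c_1,c_2,c_3$ be the products along four parallel edges, with $c_0$ opposite to $c_3$. In the square
$$(c_0+c_1-c_2-c_3)^2=\sum_ac_a^2-2(c_0c_3+c_1c_2)+2(c_0c_1+c_2c_3)-2(c_0c_2+c_1c_3),\tag{1}$$
one pair of opposite faces has a plus sign and another has a minus sign. If cubes are glued along these faces, the face monomials cancel in the sum of the squares. They are absent from the objective but present in this certificate.

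Now assign to the products $c_ac_{a'}$ the moments
$$\begin{bmatrix}1&-1&1&1\\-1&1&1&1\\1&1&1&-1\\1&1&-1&1\end{bmatrix}.$$
This gives the square (1) the value $-8$. Yet the submatrices on $\{c_0,c_3\}$ and $\{c_1,c_2\}$ are positive semidefinite. A solver whose matrices have not yet coupled these two pairs cannot reject the false moments. We will hide such cubes in the middle of a long chain. Three questions arise.

**Question 1** Which solvers can advance along the chain by only a bounded number of links per iteration?

**Question 2** Can the chain be packed tightly enough to match the known upper bounds?

**Question 3** Does the obstruction persist on the sphere, and on the cube, where the objective is quadratic and $X^\star$ has no zero entry?

Section 2 and Section 3.1 answer Question 1. Section 3.2 builds the chain, and Section 4.1 answers Question 2. Sections 4.2 and 4.3 answer Question 3.

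**Notation.** Matrix norms are Frobenius norms. We identify a polynomial of degree at most two with its coefficient vector in $\mathbb R^n$. For a set $\alpha$ we write $u^\alpha=\prod_{e\in\alpha}u_e$, and $\triangle$ denotes symmetric difference. The *parity* of a monomial in $u$ is the set of indices with odd exponent. We write $f\equiv g$ if $f-g=\sum_ih_if_i$ with $\deg f_i\le2$. The least norm of a certificate is denoted by $R$.

## 2 Spectral Span Methods

### 2.1 The Model

Throughout, $C$ is the symmetric matrix of least norm with $p=v^{\mathsf T}Cv$. It splits each coefficient of $p$ evenly among the entries that carry its monomial. Some convention is necessary, since otherwise $C$ could itself be a certificate.

By a *symmetry* we mean a change of coordinate signs on $\mathbb R^d$ or the sphere, and a permutation of coordinates on the cube. A symmetry $\gamma$ satisfies $v(\gamma x)=Q_\gamma v(x)$ for a signed permutation matrix $Q_\gamma$.

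**Assumption 1** The map $\mathcal A^*\mathcal A$ commutes with $X\mapsto Q_\gamma XQ_\gamma^{\mathsf T}$ for every symmetry $\gamma$.

On $\mathbb R^d$ and the sphere, the usual constraints satisfy this however they are selected and scaled. Each one fixes $X_{11}$, equates two entries with the same monomial, or comes from $h$ times a monomial. A sign change therefore multiplies it by $\pm1$.

On the cube, the assumption holds if the list of constraints, which may be redundant, is invariant under permutations up to sign. It also holds if the constraints are orthonormal, because $\mathcal A^*\mathcal A$ is then the orthogonal projector $\mathcal P$ onto the invariant subspace $(\ker\mathcal A)^\perp$. The matrices generated by ADMM and sGS-APG depend on $\mathcal A$ only through $\mathcal P$. For those two methods the assumption is no restriction.

**Definition 1** A *spectral span method* stores symmetric matrices and multiplier vectors, and starts with $I$, $C$ and $X^\star$. At no cost it may

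1. form any symmetric matrix in the algebra generated by the stored matrices;
2. form linear combinations of stored vectors and multiply them by polynomials in $\mathcal A\mathcal A^*$;
3. apply $\mathcal A^*$ to a stored vector.

In one *round* it applies $\mathcal A$ to any number of stored matrices. All scalar coefficients may depend on the instance in any way.

Let $\mathcal M_0$ be the algebra generated by $I,C,X^\star$. Let $\mathcal M_{j+1}$ be generated by the matrices $f(\mathcal A^*\mathcal A)(M)$, where $f$ is a real polynomial and $M\in\mathcal M_j$ is symmetric. Since $\mathcal A^*f(\mathcal A\mathcal A^*)\mathcal A=\mathcal A^*\mathcal Af(\mathcal A^*\mathcal A)$, induction shows that after $k$ rounds
$$S\in\mathcal M_k\quad\text{and}\quad\mathcal A^*y\in\mathcal M_k\qquad\text{for all stored } S \text{ and } y.$$

The vector $b=\mathcal A(X^\star)$ is available after one round. The inverse or pseudoinverse of $\mathcal A\mathcal A^*$ is a polynomial in $\mathcal A\mathcal A^*$. The spectral projectors $P_a$ of a stored matrix $M$ are polynomials in $M$. Hence the projection of $M$ onto the positive semidefinite cone is free. So is the action $H\mapsto\sum_{a,a'}\theta_{aa'}P_aHP_{a'}$ of its standard generalized Jacobian.

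It follows that each iteration of sPADMM, sGS-APG or L-BFGS [17, Algorithms 3–5] costs at most two rounds, line searches included. The same holds for each conjugate gradient step of the Newton-CG method [18], unpreconditioned or preconditioned by $\mathcal A\mathcal A^*$. In each case the method must start from zero or from stored quantities. STRIDE, started in this way, is a spectral span method as long as the only lifted point it accepts is $X^\star$. Its acceptance rule guarantees this when it starts at $X^\star$.

### 2.2 Upper Bounds

We use the guarantee for FISTA [2, Theorem 4.4]. For a convex function with $1$-Lipschitz gradient on a closed convex set, the objective error after $k$ steps is at most $2r^2/(k+1)^2$, where $r$ is the initial distance to a minimizer.

**Proposition 1** *If a certificate exists, then for every $k\ge1$ a spectral span method finds in $k+1$ rounds a pair $(y,S)$ with $0\preceq S\in\mathcal M_k$, $\langle b,y\rangle=p^\star$ and $\|\mathcal A^*y+S-C\|\le 2R/(k+1)$.*

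*Proof* Let $\mathcal L=\{C-\mathcal A^*y\mid\langle b,y\rangle=p^\star\}$. The projection of $M$ onto $\mathcal L$ is $C-\mathcal P(C-M)+\beta\mathcal P(X^\star)$ for a scalar $\beta$, so it costs one round. Apply $k$ steps of FISTA to $\frac12\mathrm{dist}(S,\mathcal L)^2$ over $S\succeq0$, starting from zero, and project once more to obtain $y$. ∎

To project $Z=X^\star-\sigma C$ onto the feasible set of (P), STRIDE minimizes
$$\Phi(W,\xi)=\tfrac12\|W+\mathcal A^*\xi+Z\|^2-\langle b,\xi\rangle\quad\text{over } W\succeq0.$$
Substitute $\langle b,\xi\rangle=\langle X^\star,\mathcal A^*\xi\rangle$ and complete the square. When a certificate exists, this gives
$$\Phi(\sigma S,\sigma y)-\min\Phi=\tfrac{\sigma^2}{2}\|\mathcal A^*y+S-C\|^2+\sigma\langle X^\star,S\rangle,\tag{2}$$
because both terms on the right are nonnegative and vanish at a certificate. The method sGS-APG is FISTA applied to $W\mapsto\min_\xi\Phi(W,\xi)$. From $W=0$ it reduces (2) to at most
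$$2\sigma^2R^2/(k+1)^2\tag{3}$$
in $k$ iterations. This is [17, Theorem 4] with an explicit constant.

We will verify tightness by the following lemma.

**Lemma 1** *Let $x^\star$ be feasible. If $S\succeq0$ and $p-p(x^\star)\equiv v^{\mathsf T}Sv$, then $x^\star$ is a global minimizer and $S$ is a certificate. If, for some $\delta>0$,*
$$p-p(x^\star)\equiv\delta(1+\|x\|^2)\|x-x^\star\|^2+(\text{a sum of squares of quadratics}),$$
*then there is a strictly complementary certificate, and $X^\star$ is the unique solution of (P).*

*Proof* The first identity gives $p\ge p(x^\star)$ on the feasible set. It also shows that $C-S$ is orthogonal to $\ker\mathcal A$. So $C-S=\mathcal A^*y$ for some $y$, and $\langle b,y\rangle=\langle C-S,X^\star\rangle=p^\star$.

The polynomial $(1+\|x\|^2)\|x-x^\star\|^2$ is the sum of the squares of all $x_j-x_j^\star$ and $x_i(x_j-x_j^\star)$. These span the quadratics that vanish at $x^\star$. The second identity thus gives a certificate with kernel $\mathbb Rv(x^\star)$. Complementarity and $X_{11}=1$ force every solution of (P) to be $X^\star$. ∎

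## 3 Hiding the Certificate in a Chain

Fix an integer $k\ge1$.

### 3.1 A Barrier for the First $k$ Rounds

Let $J$ be a finite set. A *cell* is a subset of $J$ with at most two elements. Given a family $\mathcal W$ of subsets of $J$, link two cells $\alpha,\beta$ if $\alpha\triangle\beta\in\mathcal W$. The connected components are the *$\mathcal W$-classes*.

Consider families $\mathcal W_0\subseteq\dots\subseteq\mathcal W_{k+1}$ that contain $\emptyset$, and signs $s:\mathcal W_{k+1}\to\{\pm1\}$ with $s(\emptyset)=1$. We call them *admissible* if, for $0\le j\le k$ and all cells $\alpha,\beta,\gamma$ in one $\mathcal W_j$-class,
$$\alpha\triangle\beta\in\mathcal W_{j+1}\quad\text{and}\quad s(\alpha\triangle\beta)=s(\alpha\triangle\gamma)\,s(\beta\triangle\gamma).\tag{4}$$
Define a linear functional $\ell_0$ on polynomials in $(u_e)_{e\in J}$. It sends a monomial of parity $\omega$ to $s(\omega)$ if $\omega\in\mathcal W_{k+1}$, and to zero otherwise.

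An *encoding* connects these data to (POP). It consists of

- a group $\Gamma$ of commuting involutions, each a symmetry that fixes $x^\star$;
- affine functions $\psi_1,\dots,\psi_d$ that are eigenvectors of $\Gamma$ and, together with $1$, form a basis of the affine functions;
- for each $\psi_a$, a scalar $\kappa_a$ and a label $\omega_a\subseteq J$ with $|\omega_a|\le1$.

A *term* is a product of functions $\psi_a$, possibly empty. It is an eigenvector of $\Gamma$, so it has a character $\Gamma\to\{\pm1\}$. Its *parity* is the symmetric difference of the labels of its factors. Let $\rho$ be the ring homomorphism given by $\psi_a\mapsto\kappa_au^{\omega_a}$, and put $\ell=\ell_0\circ\rho$.

**Lemma 2** *Suppose that Assumption 1 holds, the families and signs are admissible, and:*

- *(E1) for $j\le k$, whether a term of degree at most four has parity in $\mathcal W_j$ depends only on its character;*
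- *(E2) $p$ is a linear combination of terms with parity in $\mathcal W_0$;*
- *(E3) $\ell(h_if)=0$ whenever $\deg f\le2$.*

*Put $\widetilde X=\ell(vv^{\mathsf T})$. Then for every positive semidefinite $S\in\mathcal M_k$ and every $y$,*
$$\langle\widetilde X,\mathcal A^*y+S-C\rangle\ge\langle b,y\rangle-\ell(p).\tag{5}$$
*If also $\operatorname{tr}\widetilde X\le M_b$ and $\mathcal A^*y\in\mathcal M_k$, then $\mathrm{LB}(y)\le\ell(p)$.*

*Proof* The group $\Gamma$ acts on $\mathbb R^n$ by commuting symmetric orthogonal matrices. So $\mathbb R^n$ is an orthogonal sum of eigenspaces $V_\chi$, and $V_\chi$ is spanned by the terms of degree at most two with character $\chi$. Under conjugation, the $(\chi,\chi')$ block of a matrix has character $\chi\chi'$.

Call a character *$j$-active* if it belongs to a term of degree at most four with parity in $\mathcal W_j$. Join $\chi$ and $\chi'$ when $\chi\chi'$ is $j$-active. The sum of the $V_\chi$ over a connected component is a *$j$-block*. Let $\mathcal B_j$ be the algebra of matrices that are block diagonal for the $j$-blocks. A matrix lies in $\mathcal B_j$ if all its nonzero components have $j$-active characters.

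Suppose that terms $f,f'$ of degree at most two have equal or joined characters. By (E1), $ff'$ has parity in $\mathcal W_j$. Therefore
$$\text{the parities of all terms in a } j\text{-block lie in one } \mathcal W_j\text{-class.}\tag{6}$$

We claim that $\mathcal M_j\subseteq\mathcal B_j$ for $j\le k$. The matrices $I$ and $X^\star$ are invariant. The map $p\mapsto C$ is linear and equivariant, so $C$ has only $0$-active components by (E2). This proves the claim for $j=0$.

Now let $j<k$ and let $M\in\mathcal B_j$ be symmetric. By (6) and (4), all components of $M$ are $(j+1)$-active. By Assumption 1, the same is true of $f(\mathcal A^*\mathcal A)(M)$, which therefore lies in $\mathcal B_{j+1}$. The claim follows by induction.

A positive semidefinite $S\in\mathcal B_k$ is a sum of matrices $ff^{\mathsf T}$, with each $f$ in a $k$-block. By (6), $\rho(f)$ is a combination of monomials whose parities $\alpha_a$ lie in one $\mathcal W_k$-class. Let $\theta_a$ be the coefficients, and fix a cell $\gamma$ of that class. By (4),
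$$\langle\widetilde X,ff^{\mathsf T}\rangle=\ell_0(\rho(f)^2)=\Big(\sum_a\theta_a\,s(\alpha_a\triangle\gamma)\Big)^2\ge0.$$
Hence $\langle\widetilde X,S\rangle\ge0$. By (E3), $\mathcal A(\widetilde X)=b$, and (5) follows.

For the last assertion, let $\lambda=\min\{\lambda_{\min}(C-\mathcal A^*y),0\}$. Applying (5) to $S=C-\mathcal A^*y-\lambda I$ gives
$$\ell(p)\ge\langle b,y\rangle+\lambda\operatorname{tr}\widetilde X\ge\mathrm{LB}(y).\qquad∎$$

### 3.2 A Chain of Planes

Put $N=2k+3$. Let $D$ be the power of two with $16N\le D<32N$, so that $128\le D\le160k$. Let $G$ be a vector space over $\mathbb F_2$ with $D$ elements.

Choose linearly independent $g_0,g_1\in G$. We construct $g_2,\dots,g_{N+1}$ and write $L_i=\operatorname{span}(g_i,g_{i+1})$. Begin a list with the four elements of $L_0$. At step $i=1,\dots,N$, the list has $4i$ elements and contains $L_{i-1}$. It thus meets at most $4i-3<D/4$ cosets of $L_{i-1}$. Choose $g_{i+1}$ in a coset that it does not meet, and append that coset to the list.

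The final list shows that the elements
$$g_i\ \ (0\le i\le N+1),\qquad g_i+g_{i+1}\ \ (0\le i\le N),$$
$$g_{i-1}+g_{i+1}\ \text{ and }\ g_{i-1}+g_i+g_{i+1}\ \ (1\le i\le N)$$
are distinct and nonzero. Put $K_i=\operatorname{span}(g_i,\,g_{i-1}+g_{i+1})$ for $1\le i\le N$. We call the $L_i$ and $K_i$ the *planes*. They have the following incidence property.

**(I)** For $1\le i\le N$, the element $g_i$ lies in exactly the planes $L_{i-1},K_i,L_i$. Every other nonzero element lies in at most one plane.

Take $J=G$. Let $\mathcal W_j$ consist of $\emptyset$, all cosets of all $K_i$, and all cosets of the $L_i$ with $i\le j$ or $i\ge N-j$. Then $\mathcal W_{k+1}$ contains all cosets of all planes. Let $s=-1$ on the cosets of $L_0,\dots,L_{k+1}$, and $s=1$ on the other members.

**Lemma 3** *These families and signs are admissible.*

*Proof* Fix $j\le k$. The nonempty members of $\mathcal W_j$ have four elements, so cells of size at most one are isolated. Call $t+t'$ the *direction* of a pair $\{t,t'\}$. A pair lies in a coset of a plane exactly when its direction lies in that plane. The rest of that coset is then a pair with the same direction.

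If a direction lies in at most one plane used by $\mathcal W_j$, its classes have at most two cells, and (4) is immediate. Otherwise (I) shows that the direction is $g_i$ with $1\le i\le N$, and that $i\le j+1$ or $i\ge N-j$. A class of this direction consists of the four pairs of direction $g_i$ in a coset of
$$H_i=\operatorname{span}(g_{i-1},g_i,g_{i+1}).$$
The pairwise unions of any three of them are a coset of $L_{i-1}$, a coset of $L_i$ and a coset of $K_i$. All three belong to $\mathcal W_{j+1}$. Moreover $i\ne k+2$, so the cosets of $L_{i-1}$ and $L_i$ have the same sign. The three signs therefore have product one. ∎

For a plane $\Pi$, let $F(\Pi)=\sum_Tu^T$, summed over its $D/4$ cosets. For $0\le i\le N+1$, let $E_i=\sum_\alpha(u^\alpha)^2$, summed over the $D/2$ pairs of direction $g_i$.

For each $1\le i\le N$ and each coset of $H_i$, choose a point $t$ in that coset. Let $c_0,c_1,c_2,c_3$ be the monomials $u^\alpha$ of the pairs of direction $g_i$ through
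$$t,\qquad t+g_{i-1},\qquad t+g_{i+1},\qquad t+g_{i-1}+g_{i+1}.$$
Let $q(u)$ be the sum of the resulting $ND/8$ squares $(c_0+c_1-c_2-c_3)^2$. No monomial $u^\alpha$ is used in two of them. By (1), the squares with index $i$ add up to $E_i-2F(K_i)+2F(L_{i-1})-2F(L_i)$. Hence
$$q=\sum_{i=1}^N\big(E_i-2F(K_i)\big)+2F(L_0)-2F(L_N).\tag{7}$$
Thus $q$ is a sum of squares whose monomials all have parity in $\mathcal W_0$. Since $\ell_0(E_i)=D/2$ and $\ell_0(F(K_i))=\ell_0(F(L_N))=-\ell_0(F(L_0))=D/4$, we obtain
$$\ell_0(q)=-D.\tag{8}$$

## 4 Applications to Three Problem Classes

Assumption 1 is in force throughout this section.

### 4.1 Unconstrained quartic programming

**Theorem 1** *For every $k\ge1$ there is a quartic $p$ on $\mathbb R^d$, with $d\le160k$, that has the following properties.*

1. *Its only stationary point is its global minimizer $x^\star$.*
2. *$X^\star$ is the unique solution of (P), there is a strictly complementary certificate, and $R\le7\|C\|$.*
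3. *For every positive semidefinite $S\in\mathcal M_k$, every $y$, and every $0<\sigma\le500k$,*
$$\max\{\eta_d,\eta_g\}\ge\frac1{500k},\qquad \Phi(\sigma S,\sigma y)-\min\Phi\ge\frac{\sigma^2R^2}{(640k)^2}.$$

*Proof* Take $x=u\in\mathbb R^G$ and
$$p(u)=q(u)+\frac14\|u\|^2+\frac1{4D}\|u\|^4.$$
For $u\ne0$ we have $\langle u,\nabla p(u)\rangle=4q(u)+\frac12\|u\|^2+\frac1D\|u\|^4>0$. So $x^\star=0$ is the only stationary point, and $p^\star=0$. Lemma 1 applies with $\delta=1/(4D)$.

The squares that define $q$ have a Gram matrix of squared norm $16\cdot ND/8\le D^2/8$. The other two summands of $p$ have a nonnegative diagonal Gram matrix of squared norm at most $D/16+1/8$. The sum of these matrices is a certificate $S^\star$ with $\|S^\star\|\le D/2$. Thus $R\le D/2$, and $\|C\|\le D/2$ because $C$ has least norm.

Each monomial of $F(K_i)$ gives six entries $-1/3$ in $C$. So $\|C\|^2\ge ND/6>D^2/192$, which yields $R\le7\|C\|$.

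Let $\Gamma$ consist of all sign changes. Take $\psi_t=u_t$, with label $\{t\}$ and scalar $1$. The character of a term determines its parity, so (E1) holds. Condition (E2) follows from (7), and (E3) is vacuous. By (8),
$$\ell(p)=-D+D/4+D/4=-D/2.$$

The nonzero entries of $\widetilde X$ equal $\pm1$. There are $(D+1)^2+D(D+1)/2$ entries of empty parity, and six more for each of the $(2N+1)D/4$ cosets. Hence $\|\widetilde X\|\le\sqrt2D$. The only nonzero entry of $X^\star$ is $X^\star_{11}=1=\widetilde X_{11}$, so $\|\widetilde X-X^\star\|\le\sqrt2D$ as well.

Put $\Delta=\mathcal A^*y+S-C$. From (5) and $\langle X^\star,\Delta\rangle=\langle b,y\rangle+\langle X^\star,S\rangle$ we get
$$\sqrt2D\|\Delta\|-\langle b,y\rangle\ge D/2,\qquad \sqrt2D\|\Delta\|+\langle X^\star,S\rangle\ge D/2.$$
There are two cases.

- If $\|\Delta\|\ge1/(4\sqrt2)$, then $\eta_d\ge1/(4\sqrt2\cdot81k)\ge1/(500k)$, and (2) is at least $\sigma^2/64$.
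- Otherwise $\langle b,y\rangle\le-D/4$ and $\langle X^\star,S\rangle\ge D/4$. Then $\eta_g\ge1/2$, and (2) is at least $\sigma D/4\ge\sigma^2/64$, because $\sigma\le500k\le16D$.

Finally, $R\le80k$ gives $\sigma^2/64\ge\sigma^2R^2/(640k)^2$. ∎

On every instance with $R\le7\|C\|$, Proposition 1 achieves $\eta_g=0$ and $\eta_d\le14/(k+1)$. The optimal worst-case residual on this class is therefore $\Theta(1/k)$. Likewise, (3) is optimal up to an absolute constant, and neither an L-BFGS phase nor Newton-CG can improve its order. The restriction on $\sigma$ is only a normalization, since $\Phi$ depends on $\sigma$ and $p$ through the product $\sigma p$.

*Remark 1* For orthonormal constraints, testing the residuals at another $X\succeq0$ does not help. Suppose that $\eta_p=\|\mathcal A(X)-b\|/(1+\|b\|)\le1/16$. We have $\|b\|\le1$, and the multiplier $y^\star$ of $S^\star$ satisfies $\|y^\star\|=\|C-S^\star\|\le\|S^\star\|\le D/2$. So
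$$\langle C,X\rangle\ge\langle y^\star,\mathcal A(X)-b\rangle\ge-D/16.$$
In the second case above, $\eta_g$ with $\langle C,X\rangle$ in place of $p^\star$ is then still at least $1/2$.

### 4.2 Quartic programming on the sphere

Write $p^{\max}$ for the maximum of $p$ on the feasible set.

**Theorem 2** *For every $k\ge1$ there is a quartic $p$ on the unit sphere of $\mathbb R^d$, with $d\le160k+2$, that has exactly one local minimizer $x^\star$. The matrix $X^\star$ is the unique solution of (P), and there is a strictly complementary certificate. Every $y$ with $\mathcal A^*y\in\mathcal M_k$ satisfies*
$$p^\star-\mathrm{LB}(y)\ge\frac{p^{\max}-p^\star}{1000k}.$$

*Proof* Take $x=(u,w,z)\in\mathbb R^G\times\mathbb R\times\mathbb R$ and
$$p=q(u)+\frac{1-z}{2D},\qquad x^\star=(0,0,1).$$
If $q(u)>0$, we can decrease $p$ by shrinking $u$ slightly and increasing $|w|$. If $q(u)=0$ and $-1<z<1$, we can shrink $(u,w)$ and increase $z$. At $z=-1$ we can move along the circle $u=0$. So $x^\star$ is the only local minimizer, and $p^\star=0$. Lemma 1 applies because
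$$1-z\equiv\tfrac14(1+\|x\|^2)\|x-x^\star\|^2.$$

Let $\Gamma$ change the signs of the $u_t$, and let the $\psi_a$ be the coordinates. Give $u_t$ the label $\{t\}$ and scalar $D^{-1/2}$. Give $w$ and $z$ the empty label and scalar $0$. Conditions (E1) and (E2) hold as before. Condition (E3) holds because $\ell_0$ annihilates all multiples of $u_t^2-1$.

We have $\operatorname{tr}\widetilde X=2+(D+1)/(2D)\le3$. By (8), $\ell(p)=-1/D+1/(2D)$. Lemma 2 gives $\mathrm{LB}(y)\le-1/(2D)\le-1/(320k)$.

Finally, the Cauchy–Schwarz inequality gives $q\le4\sum_{|\alpha|=2}(u^\alpha)^2\le2$ on the sphere. So $p^{\max}\le3$. ∎

In Theorems 1 and 2, a local search that returns a local minimizer can only return $x^\star$. With such a local search, both theorems also apply to STRIDE started from zero, whatever rounding rule it uses.

### 4.3 Binary quadratic programming

On the cube, $X^\star$ has no zero entry, so the blocks of Lemma 2 cannot be seen in the monomial basis. They appear in the eigenspaces of a group of permutations.

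**Theorem 3** *There is an absolute constant $c>0$ with the following property. For every $k\ge1$ there is a quadratic $p$ with integer coefficients on $\{\pm1\}^d$, where $d=O(k^2)$, such that $X^\star$ is the unique solution of (P) and has a strictly complementary certificate. Under Assumption 1, every $y$ with $\mathcal A^*y\in\mathcal M_k$ satisfies*
$$p^\star-\mathrm{LB}(y)\ge\frac ck\,(p^{\max}-p^\star).$$

The proof is in Appendix A. Given $x^\star$, a tight relaxation of order one is certified exactly in a single round. At order two, relative error $\varepsilon$ can require $\Omega(1/\varepsilon)$ rounds. The theorem also holds in the square-free formulation (Remark 2). So the hypotheses that give eventual linear convergence of ADMM in [7] do not give a dimension-free bound of $o(1/\varepsilon)$ iterations for this error.

## 5 Concluding Remarks

For spectral span methods, certifying a second-order relaxation takes $\Omega(1/\varepsilon)$ rounds in the worst case, even after a perfect local search. Uniqueness, rank one and strict complementarity do not remove this cost. Any better dimension-free guarantee for rounding and lifting in this model needs further assumptions on the instance.

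Our bounds do not cover random initialization or sketching, lifts of nonoptimal points, or interior point methods that factor their Newton systems. We have proved a matching upper bound only for Theorem 1. Whether the relative error in Theorems 2 and 3 can be forced to decay more slowly than $1/k$ remains open.

## A Proof of Theorem 3

### A.1 Splitting cosets into triples

A *gadget coset* is a coset of some $K_i$, of $L_0$, or of $L_N$. Its *axis* is $g_i$, $g_1$, or $g_N$, respectively. There are $(N+2)D/4$ gadget cosets. Enumerate each one as $T=\{t_1,t_2,t_3,t_4\}$ so that $t_1+t_3=t_2+t_4$ is the axis. Indices $l$ below are taken modulo four. By (I),
$$\{t_l,t_{l+1}\}\text{ lies in no member of }\mathcal W_{k+1}\text{ other than }T.\tag{9}$$

For each $T$ introduce four new elements $a_1,\dots,a_4$ and four *triples* $\tau_l=\{t_l,a_l,a_{l+1}\}$. These form the *gadget* of $T$. Set $s(\tau_1)=s(T)$ and $s(\tau_l)=1$ otherwise. Two distinct triples, in the same gadget or not, share at most one element.

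Let $J$ consist of $G$ and all new elements. Obtain $\mathcal W_j'$ from $\mathcal W_j$ by adding all triples, and all sets $\tau\triangle\tau'$ for distinct triples that meet. Such a set determines the pair $\{\tau,\tau'\}$, and we give it the sign $s(\tau)s(\tau')$.

**Lemma 4** *The families $\mathcal W'_j$ and these signs are admissible. Moreover, for $j\le k+1$, if $\omega\in\mathcal W_j'$, $\tau$ is a triple and $|\omega\triangle\tau|\le4$, then*
$$\omega\triangle\tau\in\mathcal W'_j\quad\text{and}\quad s(\omega\triangle\tau)=s(\omega)s(\tau).\tag{10}$$

*Proof* The new links come from the ways of splitting a new set into two disjoint cells. We list them all.

(a) A triple $\tau$ splits into $\{e\}$ and $\tau\setminus e$. If $\tau\cap\tau'=\{e\}$, then $\tau\triangle\tau'$ splits into $\tau\setminus e$ and $\tau'\setminus e$. For each $e$, these links connect $\{e\}$ and all cells $\tau\setminus e$ with $\tau\ni e$. On these cells, (4) holds by the definition of the signs.

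(b) The set $\tau_l\triangle\tau_{l+1}$ also splits into $\{t_l,t_{l+1}\}$ and $\{a_l,a_{l+2}\}$. By (9), this adds the one cell $\{a_l,a_{l+2}\}$ to the old class formed by $\{t_l,t_{l+1}\}$ and $\{t_{l+2},t_{l+3}\}$. The three symmetric differences are $T$, $\tau_l\triangle\tau_{l+1}$ and $\tau_{l+2}\triangle\tau_{l+3}$. Their signs have product one.

(c) The third splitting of $\tau_l\triangle\tau_{l+1}$ is into $\{t_l,a_{l+2}\}$ and $\{t_{l+1},a_l\}$. Each of these cells determines the gadget and $l$, so it occurs in only one such splitting.

(d) Let $\tau=\{t,a,\tilde a\}$ and $\tau'=\{t,a',\tilde a'\}$ belong to different gadgets. The other two splittings of $\tau\triangle\tau'$ use cells such as $\{a,a'\}$, with one element from each gadget. The element $a$ lies in two triples, whose elements in $G$ are consecutive. By (9), only one of these elements belongs to the other gadget. So $\{a,a'\}$ determines $t$, $\tau$ and $\tau'$, and it occurs in only one splitting.

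No cell occurs under two of the headings (a)–(d). Hence (a) and (b) describe whole classes, (c) and (d) give classes of two cells, and all other classes are old classes or isolated cells. Admissibility follows from Lemma 3.

For (10), the cases $\omega=\emptyset$ and $\omega=\tau$ are trivial. If $\omega$ is another triple, it must meet $\tau$, and the definition applies. If $|\omega|=4$, then $\omega$ contains a pair $\tau\setminus e$, which is linked to the rest of $\omega$. By (a), $\omega=\tau\triangle\tau'$ for a triple $\tau'\ni e$, and (10) follows. ∎

From now on, $\ell_0$ is defined from $\mathcal W'_{k+1}$.

### A.2 The objective

A *site* $\nu$ is a singleton $\{e\}\subseteq J$ or a triple. For a singleton, let $\Omega_\nu=\{\pm1\}^\nu$. For a triple, let $\Omega_\nu$ consist of the four vectors in $\{\pm1\}^\nu$ whose product is $s(\nu)$.

There is one binary variable $x_{\nu,\epsilon}$ for each site $\nu$ and each $\epsilon\in\Omega_\nu$. Thus $d=2D+6(N+2)D=O(k^2)$. Put $z_{\nu,\epsilon}=(1-x_{\nu,\epsilon})/2$, so that the constraints read $z_{\nu,\epsilon}^2=z_{\nu,\epsilon}$. Define
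$$\mu_\nu=\sum_\epsilon z_{\nu,\epsilon},\qquad r_{\nu,e}=\sum_\epsilon\epsilon_ez_{\nu,\epsilon}\quad(e\in\nu).$$
For a singleton we abbreviate these to $\mu_e$ and $r_e$. At each site this change of variables is given by a Hadamard matrix, so
$$z_{\nu,\epsilon}=\frac{\mu_\nu+\sum_e\epsilon_er_{\nu,e}}{|\Omega_\nu|},\qquad \sum_\epsilon z_{\nu,\epsilon}^2=\frac{\mu_\nu^2+\sum_er_{\nu,e}^2}{|\Omega_\nu|}.\tag{11}$$

Let $B_\nu=\sum_{\epsilon\ne\epsilon'}z_{\nu,\epsilon}z_{\nu,\epsilon'}=\mu_\nu^2-\sum_\epsilon z_{\nu,\epsilon}^2$. For each triple define the penalty
$$\pi_\tau=B_\tau+\sum_{e\in\tau}\big(B_e+(\mu_\tau-\mu_e)^2+(r_{\tau,e}-r_e)^2\big),$$
and put $\pi=\sum_\tau\pi_\tau$. The objective is
$$p=4\Big(\Lambda\pi-\sum_{t\in G}\mu_t\Big),$$
where the positive integer $\Lambda$ is an absolute constant chosen below. As a polynomial in $x$, $p$ is quadratic with integer coefficients. Let $x^\star=(1,\dots,1)$, which corresponds to $z=0$ and has $p(x^\star)=0$.

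### A.3 Tightness and strict complementarity

Let $\mathbb E$ be the functional of any feasible point of (P). Then $|f|=\mathbb E(f^2)^{1/2}$ is a seminorm on quadratics. For any two of the variables $z,z'$ and any affine $f$, the constraints give
$$|z^2-z|=0,\qquad |zz'|^2=\mathbb E(zz'),\qquad |zf|^2+|(1-z)f|^2=|f|^2.\tag{12}$$
In particular, $\mathbb E\pi_\tau$ is a sum of squared seminorms, and $0\le\mathbb E\mu_\nu\le|\mu_\nu|^2$.

Fix a gadget coset $T$, and put $\theta_T=(\sum_l\mathbb E\pi_{\tau_l})^{1/2}$. Write $f\approx g$ if $|f-g|=O(\theta_T)$, with an absolute constant. The following relations concern the triples and elements of this gadget.

By (12), at each site we have $z_{\nu,\epsilon}^2\approx z_{\nu,\epsilon}$, and $z_{\nu,\epsilon}z_{\nu,\epsilon'}\approx0$ for $\epsilon\ne\epsilon'$. Hence
$$r_e^2\approx\mu_e,\qquad r_{\tau,e}r_{\tau,e'}\approx s(\tau)r_{\tau,e''}\quad\text{for }\tau=\{e,e',e''\}.$$
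We also have $\mu_\tau\approx\mu_e$ and $r_{\tau,e}\approx r_e$ for $e\in\tau$. Consecutive triples share an element, so all $\mu_\nu$ and all $r_e^2$ of the gadget are $\approx$ to one another.

By the last identity in (12), multiplying an affine function by some $r_{\nu,e}$ increases its seminorm by a factor of at most four. Therefore
$$r_er_{e'}\approx r_{\tau,e}r_{\tau,e'}\approx s(\tau)r_{e''}.\tag{13}$$

For four elements of the gadget, numbered $1,\dots,4$, and a sign $\varsigma$, we have the identity
$$(r_1r_2-\varsigma r_3r_4)^2-(r_1r_3-\varsigma r_2r_4)^2=(r_1^2-r_4^2)(r_2^2-r_3^2).$$
By Cauchy–Schwarz, $\mathbb E$ of the right side is $O(\theta_T^2)$. This gives the exchange rule
$$r_1r_2\approx\varsigma r_3r_4\ \Longrightarrow\ r_1r_3\approx\varsigma r_2r_4.\tag{14}$$

By (13),
$$s(\tau_l)r_{t_l}r_{a_l}\approx r_{a_{l+1}}\approx s(\tau_{l+1})r_{t_{l+1}}r_{a_{l+2}}.$$
By (14), $r_{t_l}r_{t_{l+1}}\approx s(\tau_l)s(\tau_{l+1})r_{a_l}r_{a_{l+2}}$. The cases $l=1$ and $l=3$ together give $r_{t_1}r_{t_2}\approx s(T)r_{t_3}r_{t_4}$. Using (14) again, we obtain
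$$|r^\alpha-s(T)r^\beta|^2=O(\theta_T^2)\tag{15}$$
for each of the three splittings of $T$ into pairs $\alpha,\beta$.

Sum (15) over all gadget cosets. Use pairs of direction $g_i$ for $K_i$, direction $g_0$ for $L_0$, and direction $g_{N+1}$ for $L_N$. By (7), the left sides add up to $\mathbb E\big(q(r)+E_0(r)+E_{N+1}(r)\big)$. All three polynomials are sums of squares, and $\sum_T\theta_T^2=\mathbb E\pi$. Hence
$$\mathbb E\,E_0(r)=O(\mathbb E\pi).\tag{16}$$

For $t\in G$, put $t'=t+g_0$ and let $T=t+L_0$. Since
$$|r_t^2|^2+|r_{t'}^2|^2=2\,\mathbb E(r_t^2r_{t'}^2)+|r_t^2-r_{t'}^2|^2$$
and $\mu_t\approx r_t^2\approx r_{t'}^2$, we have $|\mu_t|^2\le4\,\mathbb E(r_t^2r_{t'}^2)+O(\theta_T^2)$. Sum over $t$ and use (16). We find an absolute positive integer $\Lambda$ such that
$$\sum_{t\in G}|\mu_t|^2\le\frac\Lambda2\,\mathbb E\pi.$$
With this choice, $\mathbb Ep\ge2\Lambda\,\mathbb E\pi$.

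Every site $\nu$ belongs to a gadget, in which $\mu_\nu\approx\mu_t$ for some $t\in G$. So $\mathbb E\mu_\nu\le|\mu_\nu|^2=O(\mathbb E\pi)$. Consequently there is $\delta>0$, independent of $\mathbb E$, such that
$$\mathbb E\Big(p-\delta\sum_\nu\mu_\nu\Big)\ge0\quad\text{for every feasible }\mathbb E.$$

In the square-free monomial basis, the uniform distribution on the cube is strictly feasible. SDP duality therefore gives a sum of squares of quadratics that is $\equiv p-\delta\sum_\nu\mu_\nu$. Also
$$\sum_\nu\mu_\nu\equiv\frac{(1+\|x\|^2)\|x-x^\star\|^2}{4(d+1)}.$$
By Lemma 1, $p^\star=0$, the solution $X^\star$ is unique, and there is a strictly complementary certificate.

### A.4 The barrier

For a singleton, let $\Gamma_\nu=\{\pm1\}^\nu$. For a triple, let $\Gamma_\nu$ be the group of sign vectors with product one. The group $\Gamma=\prod_\nu\Gamma_\nu$ acts on each $\Omega_\nu$ by multiplication. It permutes the variables and fixes $x^\star$.

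Let the $\psi_a$ be the functions $\mu_\nu$, with empty label, and $r_{\nu,e}$, with label $\{e\}$. All scalars are $1$. Each $\mu_\nu$ is invariant, and $r_{\nu,e}$ has character $\gamma\mapsto\gamma_{\nu,e}$. We check the hypotheses of Lemma 2 for the families $\mathcal W_j'$.

*Condition (E1).* Take two terms of degree at most four with the same character. Let $P$ and $P'$ be their sets of pairs $(\nu,e)$ for which $r_{\nu,e}$ has odd exponent. Equality of characters means that $P\triangle P'$ is a disjoint union of sets $\{\tau\}\times\tau$, where $\tau$ is a triple.

Transform $P$ into $P'$ by toggling these sets one at a time, beginning with those that contain at least two elements of $P$. The size first decreases and then increases, so it never exceeds four. The corresponding parity also has size at most four, and it changes by a triple at each step. By (10), its membership in $\mathcal W'_j$ never changes.

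*Condition (E2).* By (11), every term in $p$ has empty parity.

*Condition (E3).* For a singleton, $\rho(z_{e,\epsilon}^2-z_{e,\epsilon})=(u_e^2-1)/4$. For a triple, (11) gives
$$16\,\rho(z_{\tau,\epsilon}^2-z_{\tau,\epsilon})=\sum_{e\in\tau}(u_e^2-1)+2\sum_{e\in\tau}\epsilon_e\big(s(\tau)u^{\tau\setminus e}-u_e\big).$$
The functional $\ell_0$ annihilates all multiples of $u_e^2-1$. Let $f$ be a monomial in $u$ of degree at most two. The parities of $u^{\tau\setminus e}f$ and $u_ef$ have size at most four and differ by $\tau$. By (10), either both lie outside $\mathcal W'_{k+1}$, or both lie in it and their signs differ by the factor $s(\tau)$. In either case $\ell_0\big((s(\tau)u^{\tau\setminus e}-u_e)f\big)=0$. This proves (E3).

It remains to evaluate $\ell(p)$. The squares in $\pi_\tau$ vanish under $\rho$. By (E3), $\ell(B_\nu)=\ell(\mu_\nu^2-\mu_\nu)=0$. So $\ell(\pi)=0$ and $\ell(p)=-4D$. Also $\operatorname{tr}\widetilde X=n$, since the constraints force every diagonal entry to equal one. Lemma 2 now gives
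$$p^\star-\mathrm{LB}(y)\ge4D.$$
There are $(N+2)D$ triples, and each $\pi_\tau$ is bounded on the cube by an absolute constant. Hence $p^{\max}-p^\star=O(kD)$, which proves Theorem 3. ∎

*Remark 2* The proof also applies when $v$ lists only square-free monomials and $C$ is the least-norm matrix with $v^{\mathsf T}Cv\equiv p$. Reduction modulo the constraints commutes with $\Gamma$ and, by (E3), preserves $\ell$. Each $V_\chi$ is then spanned by the reductions of the terms with character $\chi$, which is all that the proof of Lemma 2 uses.
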